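# Optimal Sparse Signal Recovery with Arbitrarily Dependent Exponential-Family Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for compressed sensing under non-Gaussian noise usually assume independent measurements and bounds on the curvature of the log-likelihood. We remove both assumptions. The observation is a single draw from an $n$-dimensional exponential family with natural parameter $Ax^0$, or from any other model with a log-concave likelihood. The matrix $A$ is Gaussian, and $x^0\in\mathbb R^m$ has known norm. We show that one quantity, a smoothed Fisher information $I_a$, decides whether a nearly $s$-sparse signal can be recovered to accuracy $a$. If $I_a\gtrsim s\log(em/s)$, a short sequence of $l_1$-constrained Bregman-divergence minimizations succeeds. If $I_a\ll s\log(em/s)$, every estimator fails. The constants do not depend on the noise model. The main tool is a dimension-free doubling inequality for the Gaussian measure of convex sets.

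## I. Introduction

A sparse signal can be recovered by $l_1$-minimization from few linear measurements, with error proportional to the noise [6]. Rish and Grabarnik [18] asked how much of this survives under exponential-family noise, where a Bregman divergence replaces the Euclidean distance. They identified the failure of the triangle inequality as the obstacle and treated families one at a time. They also raised the multivariate case, in which the noise is dependent, and worked out its Gaussian instance.

For independent noise, much is now known. General $l_1$ bounds hold under curvature conditions [16]. Baraud and Chen [3] dispense with curvature for one-parameter families, using an estimator that is not a convex program. Sharper results concern particular models: logistic and probit regression [11], [14], one-bit and ReLU measurements [7], and Poisson regression [12]. Exact asymptotics are known when the dimensions grow proportionally and the signal has independent entries [4]. For dependent noise, the closest results concern Gaussian and Ising models with bounded parameters [8], [15]. These allow more general matrices than we do, and an unknown interaction strength. None of these works gives the attainable accuracy for a general multivariate family, or shows that convex optimization attains it.

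We answer both questions for Gaussian matrices, up to universal constants. The same theorems cover Markov random fields, vector quantizers, and observations consisting only of the best spanning tree or matching under the weights $Ax^0$. In all these models, stable sparse recovery has no statistical–computational gap beyond constants, provided that the likelihood can be evaluated. The resulting rates can be unfamiliar. If only the *order* of the $n$ measurements is observed, the optimal error is of order $s\log(em/s)/n^2$.

Several ingredients have precedents. Smoothed Fisher information governs finite-sample location estimation [10], and for independent noise a version of it appears in the asymptotic formulas of [4]. Our procedure starts with a correlation estimate, as in [17], and then uses shrinking $l_1$ balls with thresholding, as in [21]. The multiscale prior in the lower bound adapts an idea of [9]. Mean squared distances to convex sets measure the complexity of signals in [1], whereas we apply them to the noise. The new step is Lemma 1, which shows that such a distance also limits the information available to every estimator.

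## II. Background

### A. Stable Recovery of Sparse Signals

We write $|\cdot|$ for the Euclidean norm. The map $H_k$ keeps the $k$ entries of largest magnitude. For $1\le s\le m$, put
$$\sigma_s(x)=\frac{\|x-H_sx\|_1}{\sqrt s},\qquad D=s\log\frac{em}{s}.$$
The letters $C,c$ denote positive universal constants, and subscripts indicate any dependence on parameters.

Under restricted isometry, the guarantee of [6] is $|\hat x-x^0|\le C(\epsilon+\sigma_s(x^0))$, where $\epsilon$ bounds the noise. Its proof uses a *tube constraint*: if $x$ fits the data, then $Ax$ is close to $Ax^0$. The approach of [18] is to prove this coordinate by coordinate. That is impossible in general, contrary to Lemma 2.1 of that report. For a Bernoulli observation $y=1$, the natural parameters $M$ and $2M$ both fit arbitrarily well as $M\to\infty$. We use no result of [18], and prove a different tube constraint in Lemma 4.

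### B. Multivariate Exponential Families and Smoothed Information

**Definition 1.** *A log-concave noise model is a jointly measurable family of probability densities $p(y|\theta)$, $\theta\in\mathbb R^n$, with respect to a $\sigma$-finite measure $\nu$, such that the loss $\ell(\theta)=-\log p(y|\theta)\in(-\infty,\infty]$ is convex for every $y$.*

Every exponential family $p(y|\theta)=p_0(y)e^{\langle y,\theta\rangle-\psi(\theta)}$ with $\psi$ finite on $\mathbb R^n$ qualifies, whatever its base measure. Its loss is the associated Bregman divergence, up to a term free of $\theta$ [2]. So does any model that reports which cell of a countable convex partition contains $\theta$.

Throughout, $A$ is $n\times m$ with independent $N(0,1)$ entries, $|x^0|=1$, and
$$t=Ax^0,\qquad y\sim p(\cdot\,|t).$$
Any other known norm can be absorbed into $p$. The law of $(t,y)$ does not depend on $x^0$. We write $\gamma$ for the standard Gaussian measure and $g,g'$ for independent standard Gaussian vectors.

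**Definition 2.** *For $0<a\le1$, let*
$$X=t+ag,\qquad z=\frac{at-g}{\sqrt{1+a^2}},\qquad b=a\sqrt{1+a^2}.$$
*Then $z$ is standard Gaussian and independent of $X$, and $X+bz=(1+a^2)t$. The information at resolution $a$ is the random variable*
$$I_a=\big|\,\mathbb E[z\mid X,y]\,\big|^2 .$$

Gaussian integration by parts gives $I_a=b^2|\nabla_X\log p(y|X)|^2$, where $p(y|X)=\mathbb E[p(y|t)\mid X]$. Thus $\mathbb EI_a$ is $b^2$ times the trace of the Fisher information of the smoothed model.

Our failure probabilities involve the Shtarkov integral [19] along a ray,
$$N=\mathbb E\int\sup_{0<\lambda\le4}p(y|\lambda g)\,\nu(dy)\ \ge 1.$$
It equals 1 for scale-invariant models. By Lemma 5, it is polynomial in $n$ for exponential families with polynomially bounded means. It only multiplies exponentially small terms.

### C. Gaussian Tools

**(G1)** A 1-Lipschitz function of $g$ has variance at most 1. It exceeds its mean by more than $\sqrt{2r}$ with probability at most $e^{-r}$.

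**(G2)** If $Z$ has a log-concave density with respect to $\gamma$, then $Z$ is distributed as $\nabla\Phi(g)$ with $0\preceq\nabla^2\Phi\preceq I$ [5]. Hence $\operatorname{Cov}Z\preceq I$ and $\mathbb Ee^{\langle w,Z-\mathbb EZ\rangle}\le e^{|w|^2/2}$. In particular, unit linear functionals of $Z$ obey the tail bound in (G1). Also, conditioning on an event of probability at least $e^{-r}$ moves the mean by at most $\sqrt{2r}$.

**(G3)** (Gordon's inequality, in the form of [20].) Let $\Gamma$ be a standard Gaussian matrix, $V$ a compact set of unit vectors, and $f$ continuous. Then
$$\Pr\Big\{\min_{w\in V}\max_{|\xi|\le1}\big[\langle\xi,\Gamma w\rangle-f(\xi)\big]<1\Big\}\le2\Pr\Big\{\min_{w\in V}\max_{|\xi|\le1}\big[\langle\xi,g\rangle+|\xi|\langle g',w\rangle-f(\xi)\big]\le1\Big\}.$$

**(G4)** In $\mathbb R^m$, $\mathbb E\sup\{\langle g,w\rangle:|w|\le1,\ \|w\|_1\le\sqrt s\}\le C\sqrt D$ [17].

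## III. Our Contribution

Let $T(x)=H_{2s}x/|H_{2s}x|$, with $T(0)=e_1$. The recovery procedure has two steps.

1. From $y$ alone, compute a nonzero vector $\beta$ within distance 1 of $\mathbb E[t|y]$. Set $v_0=T(A^{\mathsf T}\beta)$.
2. For $k=0,1,\dots$, put $\epsilon_k=2^{-k-2}$. Let $x_k$ solve, to within 1 in objective value,
$$\min_x\ \ell(Ax)\quad\text{subject to}\quad\|x-v_k\|_1\le3\sqrt s\,\epsilon_k,\quad|x-v_k|\le\epsilon_k. \tag{1}$$
Set $v_{k+1}=T(x_k)$.

Step 1 asks for the mean of a strongly log-concave distribution, which can be found by sampling [13]. Step 2 consists of convex programs. Both take polynomial time in the usual oracle model, with the usual dependence on conditioning. Evaluating $\ell$ can itself be hard, for example in general Ising models.

**Theorem 1 (Recovery).** *For every log-concave noise model, unit vector $x^0$, $a\in(0,1]$ and $r\ge D$, the bound*
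$$|v_k-x^0|\le C\big(a+\sigma_s(x^0)+2^{-k}\big)\qquad\text{for all }k \tag{2}$$
*holds with probability at least $\Pr\{I_a\ge Cr\}-C(N+n)e^{-r}$.*

The procedure does not need to know $a$.

**Theorem 2 (Converse).** *Let $s\ge3$, $0<\eta\le1/5$ and $a\in(0,1]$. For every log-concave noise model and every estimator $\hat x(A,y)$, there is a unit vector $x^0$ with $\sigma_s(x^0)\le\eta a$ such that*
$$\Pr\{|\hat x-x^0|\le a/200\}\le\Pr\{I_a\ge c_\eta D\}+CNe^{-c_\eta D}.$$
*The same holds for some exactly $s$-sparse $x^0$ if $c_\eta D$ is replaced by $cs$.*

The tail $\eta a$ can be an arbitrarily small fixed fraction of the error. Some tail is needed to obtain the factor $\log(em/s)$, because exhaustive search recovers exactly sparse vectors from $O(s)$ sufficiently precise linear measurements.

Together, the theorems give a statement that does not mention $I_a$.

**Theorem 3 (Optimality among all estimators).** *For each $\eta\in(0,1/5]$ there is an integer $M$ with the following property, in every log-concave noise model. Suppose that $Ms\le m$, $a\in(0,1]$, and some estimator has error at most $a/200$ with probability at least $q$ for every unit $x^0$ with $\sigma_{Ms}(x^0)\le\eta a$. Then, for every unit $x^0$, (2) holds with probability at least $q-C(N+n)e^{-D}$.*

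The proofs use one random convex set. Let $U$ be an independent uniform variable on $(0,1)$, and put $h=Up(y|t)$ and $\bar y=(y,h)$. Define
$$K_0=\{\theta:p(y|\theta)\ge h\},\qquad K=\{\lambda\theta:\ \lambda\ge\tfrac12,\ p(y|\theta)\ge h/e\}.$$
Both sets are convex and depend only on $\bar y$. The set $K$ contains $K_0$, and $\lambda K\subseteq K$ for $\lambda\ge1$. It also contains $\lambda\theta$ whenever $\lambda\ge1/2$ and $\ell(\theta)\le\ell(t)+1$.

Given $t$, the variable $\bar y$ has density $\mathbf 1\{t\in K_0\}$ with respect to $\bar\nu=\nu\otimes\mathrm{Leb}_{(0,\infty)}$. In particular, $K_0$ almost surely contains $t$ and has positive volume. Integrating over $h$ gives
$$\int\Pr\{\lambda g\in K\}\,\bar\nu(d\bar y)\le eN\qquad(1\le\lambda\le2). \tag{3}$$

For a convex set $L\ni0$ with nonempty interior and any $b>0$, define
$$\rho(b)^2=\frac{\mathbb E\operatorname{dist}^2(bg,L)}{b^2},\qquad F_b(x)=-\log\Pr\{x+bg\in L\},$$
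$$G(b)=F_b(0),\qquad\zeta_b(x)=\mathbb E[g\mid x+bg\in L].$$
Both $\rho$ and $G$ are nondecreasing, because $L/b$ shrinks as $b$ grows. Outside Lemma 1 we always take $L=K-t$, so these quantities are functions of $(t,\bar y)$.

We first derive the theorems from Lemmas 1–4, which are proved afterwards.

*Proof of Theorem 1:* Write $\sigma=\sigma_s(x^0)$ and $u=H_{2s}x^0$, so that $|u-x^0|\le\sigma$. We may assume $\sigma\le1/48$, since otherwise (2) is trivial. Let $P$ be the projection orthogonal to $x^0$. Normalizing a nonzero vector at most doubles its distance to a unit vector.

Choose a large universal constant $C_1$, and take $C$ large compared with $C_1$. By Lemmas 2(i), 3 and 4, outside an event of probability $C(N+n)e^{-r}$, the inequality $I_a\ge Cr$ implies
$$\kappa:=\langle\beta,t\rangle/|\beta|\ge C_1\sqrt r\qquad\text{and}\qquad t+12a\,Aw\notin K\ \text{ for all }w\in V. \tag{4}$$
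Here $V$ is the set of unit vectors of the form $P\Delta$ with $|\Delta|\le64$ and $\|\Delta\|_1\le192\sqrt s$.

*1) Initialization.* Given $(t,\bar y,\beta)$, the matrix $AP$ retains its Gaussian law. Hence $A^{\mathsf T}\beta$ is a positive multiple of $\bar x=x^0+Pg'/\kappa$. By (G1) and (G4), with probability at least $1-Ce^{-r}$ we have $|(Pg')_J|\le C\sqrt r$ for all index sets with $|J|\le4s$. Let $J$ be the union of the supports of $u$ and $H_{2s}\bar x$. Then
$$|H_{2s}\bar x-u|\le2|\bar x_J-u|\le2\sigma+C\sqrt r/\kappa .$$
The constant here does not depend on $C_1$. Thus $|v_0-x^0|\le6\sigma+C\sqrt r/\kappa\le1/4=\epsilon_0$.

*2) Contraction.* Suppose that $|v_k-x^0|\le\epsilon_k$ and $\epsilon_k\ge\max(8\sigma,576a)$. Then $\|v_k-x^0\|_1\le\sqrt{3s}\,\epsilon_k+\sqrt s\,\sigma$, so $x^0$ is feasible in (1). The vector $\Delta=x_k-x^0$ satisfies $|\Delta|\le2\epsilon_k\le1/2$ and $\|\Delta\|_1\le6\sqrt s\,\epsilon_k$.

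By convexity, $\ell(t+\omega A\Delta)\le\ell(t)+1$ for $0\le\omega\le1$. Dividing $t+\omega A\Delta$ by $1+\omega\langle\Delta,x^0\rangle\in[1/2,3/2]$ shows that
$$t+\omega'AP\Delta\in K\qquad(0\le\omega'\le2/3).$$
If $|P\Delta|>\epsilon_k/32$, then $P\Delta/|P\Delta|\in V$ and $12a/|P\Delta|\le2/3$, contradicting (4).

Therefore $x_k$ is a positive multiple of a vector $\bar x$ with $|\bar x-x^0|\le\epsilon_k/16$. Since $|H_{2s}\bar x-\bar x|\le|u-\bar x|$, we obtain
$$|v_{k+1}-x^0|\le2(\epsilon_k/8+\sigma)\le\epsilon_{k+1}.$$

*3) Later iterations.* Let $k_*$ be the first index with $\epsilon_{k_*}<\max(8\sigma,576a)$. We have shown that $|v_k-x^0|\le\epsilon_k$ for $k\le k_*$. For every $k$, the sparsity of $v_k$ gives $|H_{2s}x_k-v_k|\le2\epsilon_k$, and so $|v_{k+1}-v_k|\le4\epsilon_k$. Hence $|v_k-x^0|\le9\epsilon_{k_*}$ for all $k\ge k_*$. ∎

*Proof of Theorem 2:* We construct a prior under which the posterior gives little mass to a neighborhood of the truth.

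*1) The prior.* We need a law $\Pi$ on unit vectors orthogonal to $e_1$ such that, for $\Pi$-almost every $w$,
$$\Pi\{w':|w'-w|\le\epsilon\}\le\epsilon^d\qquad(0<\epsilon\le1/4). \tag{5}$$
The signal is then $x^0=x(w)=(e_1+\alpha w)/\sqrt{1+\alpha^2}$, where $w\sim\Pi$ and $\alpha=a/12$.

For exactly sparse signals, let $\Pi$ be uniform on the unit sphere in coordinates $2,\dots,s$. This gives $d=s-2$.

For the main claim, put $k=s-2$. Consider the vectors in $\mathbb R^{m-2}$ with $k$ nonzero entries, each $\pm k^{-1/2}$. A random one has inner product above $1/2$ with a fixed one with probability at most
$$\min\big\{e^{-k/8},\ 2^k(k/(m-2))^{k/2}\big\}.$$
The first bound uses the signs and the second uses the supports. A maximal 1-separated subset $\mathcal W$ therefore has $\log|\mathcal W|\ge cD$. Draw $w_0,w_1,\dots$ independently and uniformly from $\mathcal W$, and set
$$v=\sum_{j\ge0}\eta^jw_j,\qquad w=\big(0,\ \sqrt{1-|v|^2/2},\ v/\sqrt2\big).$$
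The terms with $j\ge1$ have total $l_1$-norm at most $\eta\sqrt k/(1-\eta)$, so $\sigma_s(x(w))\le\eta a$.

If two sequences first differ at index $j$, then $|v-v'|\ge\eta^j/2$, and hence $|w-w'|>\eta^j/4$. For $\eta^{j+1}/4<\epsilon\le\eta^j/4$, the ball in (5) thus has mass at most $|\mathcal W|^{-j-1}$. This proves (5) with $d=\log|\mathcal W|/\log(4/\eta)\ge c_\eta D$.

Give the estimator $\bar y$ as well as $A$. The posterior mass of $\{w':|w'-w|\le1/4\}$ is $Z_{\rm loc}/Z$, where
$$Z=\int\mathbf 1\{Ax(w')\in K_0\}\,\Pi(dw')$$
and $Z_{\rm loc}$ is the same integral restricted to that ball. Put $b=\alpha\sqrt{1+\alpha^2}$, $r=d/60$ and $\rho=\rho(a)$. Note that $8b\le a$.

*2) A lower bound on $Z$.* The vector $g=A(\alpha e_1-w)/\sqrt{1+\alpha^2}$ is standard Gaussian and independent of $(w,t,\bar y)$. It satisfies $t+\alpha g=\sqrt{1+\alpha^2}\,Ae_1$. Consequently
$$Q:=e^{-F_b(\alpha g)}=\Pr\big\{\sqrt{1+\alpha^2}\,Ae_1+bg'\in K\ \big|\ A,\bar y\big\}$$
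depends only on $(A,\bar y)$. Given $A$, the density of $\bar y$ is $Z$. So (3), with $\lambda=1+\alpha^2$, gives $\mathbb E[Q/Z]\le eN$. By Markov's inequality and Lemma 1(ii), outside an event of probability $(eN+1)e^{-r}$,
$$Z\ge\exp\big(-G(2b)-9\rho^2-8r\big). \tag{6}$$

*3) An upper bound on $Z_{\rm loc}$.* Condition on $(w,t,\bar y)$, and suppose that $\rho^2\le d/60$. Fix $w'$ with $0<\epsilon=|w'-w|\le1/4$. The angle $\varphi$ between $x(w)$ and $x(w')$ is acute, and $\tan\varphi\ge|x(w)-x(w')|\ge b\epsilon/2$.

The vector $Ax(w')/\cos\varphi$ is distributed as $t+g'\tan\varphi$, and it lies in $K$ whenever $Ax(w')\in K_0$. The latter event therefore has probability at most $e^{-G(b\epsilon/2)}$. Applying Lemma 1(i) at successive dyadic scales gives
$$G(2b)-G(b\epsilon/2)\le8\rho^2\lceil\log_2(4/\epsilon)\rceil\le30\rho^2\log(1/\epsilon)\le\tfrac d2\log(1/\epsilon).$$
By (5), the conditional mean of $Z_{\rm loc}$ is at most
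$$e^{-G(2b)}\int_{|w'-w|\le1/4}|w'-w|^{-d/2}\,\Pi(dw')\le2^{1-d}e^{-G(2b)}. \tag{7}$$

*4) Conclusion.* Combine (6), (7) and Markov's inequality. Outside an event of probability $\Pr\{\rho^2>d/60\}+CNe^{-r}$,
$$Z_{\rm loc}/Z\le2^{1-d}e^{9\rho^2+9r}\le2e^{-d/3}.$$
The set $S=\{w':|x(w')-\hat x|\le a/200\}$ is determined by the data and has diameter below $1/4$. If $w\in S$ and the last display holds, then $S$ has posterior mass at most $2e^{-d/3}$. The probability that $w$ belongs to a data-determined set of such small posterior mass is at most $2e^{-d/3}$.

Finally, Lemma 2(ii) with $r=d/3000$ gives
$$\Pr\{\rho^2>d/60\}\le\Pr\{I_a\ge d/3000\}+Ce^{-d/3000},$$
which is trivial when $d<3000$. The claimed bound thus holds on average over the prior, and hence for some $x^0$. ∎

*Proof of Theorem 3:* Let $D'=Ms\log(em/(Ms))$, so that $D'\ge MD/(1+\log M)$. Choose $M\ge3$ such that $c_\eta D'\ge CD$, with $C\ge1$ from Theorem 1. Theorem 2 at sparsity $Ms$ gives $\Pr\{I_a\ge CD\}\ge q-O(Ne^{-D})$. Now apply Theorem 1 with $r=D$. ∎

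The next lemma takes the place of the missing triangle inequality. It uses only convexity.

**Lemma 1 (Doubling inequality).** *Let $L\subseteq\mathbb R^n$ be convex, with nonempty interior and $0\in L$.*

*(i) For every $b>0$,*
$$G(2b)-G(b)+\tfrac{15}{32}|\zeta_b(0)|^2\le8\rho(4b)^2 .$$

*(ii) For $0<a\le b$ and $r>0$, with probability at least $1-e^{-r}$,*
$$|\zeta_b(ag)|\le6\rho(8b)+\sqrt{2r}\qquad\text{and}\qquad F_b(ag)\le G(2b)+9\rho(8b)^2+7r.$$

*Proof:* We may take $L$ closed.

(i) Rescale so that $b=1$. Let $Z$ have law $\gamma$ conditioned on $L$, independently of $g$, and put $\zeta=\mathbb EZ$. Let $v=4g-\operatorname{proj}_L(4g)$, so that $\mathbb E|v|^2=16\rho(4)^2$. Define
$$Y_1=Z-\zeta-v,\qquad Y_2=g+\zeta/4 .$$
By convexity, $(Y_1+4Y_2)/2=(Z+\operatorname{proj}_L(4g))/2$ always lies in $L$.

For a fixed vector $w$, the relative entropy of $Z-w$ with respect to $\gamma$ is $G(1)-\langle\zeta,w\rangle+|w|^2/2$. At $w=\zeta+v$, this equals $G(1)-|\zeta|^2/2+|v|^2/2$. The variable $Y_2$ determines $v$ and has relative entropy $|\zeta|^2/32$. By the chain rule,
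$$\mathrm{KL}\big((Y_1,Y_2)\,\|\,\gamma\otimes\gamma\big)=G(1)-\tfrac{15}{32}|\zeta|^2+8\rho(4)^2 .$$
Under $\gamma\otimes\gamma$, the event $(Y_1+4Y_2)/2\in L$ has probability $e^{-G(\sqrt{17}/2)}\le e^{-G(2)}$. Any law supported on this event has relative entropy at least $G(2)$, which proves (i).

(ii) Fix $x$, and put $x'=\operatorname{proj}_L(2x)/2$ and $\delta=|x-x'|/b$. By convexity, $L-x'\supseteq L/2$. Hence $F_b(x')\le G(2b)$, and (i) applied to $L-x'$ gives $|\zeta_b(x')|\le5\rho(8b)$.

We have $\nabla F_b=-\zeta_b/b$. The Jacobian of $\zeta_b$ at $x$ is $(\operatorname{Cov}[g\mid x+bg\in L]-I)/b$, which has norm at most $1/b$ by (G2). Therefore
$$|\zeta_b(x)|\le5\rho(8b)+\delta,\qquad F_b(x)\le G(2b)+5\rho(8b)\delta+\delta^2/2.$$
For $x=ag$ we have $\delta\le\operatorname{dist}(2bg,L)/(2b)$. By (G1), this is at most $\rho(8b)+\sqrt{2r}$ with probability at least $1-e^{-r}$. Substituting gives both bounds. ∎

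**Lemma 2 (Information and distance are comparable).** *For $a\in(0,1]$ and $r\ge1$:*

*(i) $\sqrt{I_a}\le6\rho(12a)+5\sqrt r$ with probability at least $1-5Ne^{-r}$;*

*(ii) $\rho(a)\le2\sqrt{I_a}+5\sqrt r$ with probability at least $1-2e^{-r}$.*

*Proof:* Use the notation of Definition 2. Given $(X,y)$, the law of $z$ satisfies (G2).

(i) Let $\omega$ be a unit vector in the direction of $\mathbb E[z|X,y]$. With probability at least $1-e^{-r}$, we have $\sqrt{I_a}\le\langle\omega,z\rangle+\sqrt{2r}$.

The vector $\zeta=\zeta_b(ag)$ is the mean of $g'$ conditioned on $X+bg'\in K$, so it depends only on $(X,\bar y)$. The density of $\bar y$ given $(X,z)$ satisfies
$$\mathbf 1\{t\in K_0\}\le\mathbf 1\{X+bz\in K\}.$$
Use this bound and integrate first over $z$. By (G2) and (3),
$$\Pr\{\langle\omega,z-\zeta\rangle>\sqrt{2r}\}\le e^{-r}\int\Pr\{(1+a^2)g'\in K\}\,\bar\nu(d\bar y)\le eNe^{-r}.$$
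Lemma 1(ii) bounds $|\zeta|$, and $8b\le12a$. Adding the three estimates proves (i).

(ii) Let $E$ be the convex set of those $z'$ for which $(X+bz')/(1+a^2)$ has likelihood at least $p(y|t)$. The vector $z$ is itself a draw from the conditional law given $(X,y)$. Hence, except with probability $e^{-r}$, that law gives $E$ mass at least $e^{-r}$.

By (G2), its mean $\bar z$ on $E$ then satisfies $|\bar z|\le\sqrt{I_a}+\sqrt{2r}$. The point $X+b\bar z$ lies in the closure of $K$, so
$$\operatorname{dist}(t+ag,K)/a\le\sqrt2\,\big(\sqrt{I_a}+\sqrt{2r}\big).$$
Given $(t,\bar y)$, the left side is 1-Lipschitz in $g$. By (G1), it is at least $\rho(a)-1-\sqrt{2r}$ with probability at least $1-e^{-r}$. ∎

**Lemma 3 (Initial correlation).** *For $b>0$ and $r\ge1$, with probability at least $1-C(N+n)e^{-r}$,*
$$\langle\beta,t\rangle/|\beta|\ge\rho(b)/\sqrt2-C\sqrt r.$$

*Proof:* For fixed $\bar y$, let $Z=\nabla\Phi(g)$ have law $\gamma$ conditioned on $K$, as in (G2), and put $\zeta=\mathbb EZ$.

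*1) The centroid $\zeta$ is long.* The Gaussian Poincaré inequality gives $\operatorname{tr}\operatorname{Cov}Z\le\mathbb E\|\nabla^2\Phi\|_F^2\le\mathbb E\operatorname{tr}\nabla^2\Phi=\mathbb E\langle Z,g\rangle$. Hence
$$\mathbb E|Z-g|^2\le|\zeta|^2+n-\operatorname{tr}\operatorname{Cov}Z=2|\zeta|^2+n-\mathbb E|Z|^2 .$$
The function $\lambda\mapsto\Pr\{\lambda g\in K\}$ is nondecreasing, and its logarithmic derivative at 1 is $\mathbb E|Z|^2-n$. So $\mathbb E|Z|^2\ge n$. Also $t+bK\subseteq(1+b)K\subseteq K$. Together these give
$$\rho(b)^2\le\mathbb E\operatorname{dist}^2(g,K)\le2|\zeta|^2 .$$

*2) The vector $t$ correlates with $\zeta$.* Let $\omega=\omega(y,h)$ be a unit vector in the direction of $\zeta$. Use $\mathbf 1\{t\in K_0\}\le\mathbf 1\{t\in K\}$, (G2) and (3), as in Lemma 2(i). This gives $\langle\omega,t\rangle\ge|\zeta|-\sqrt{2r}$, except with probability $eNe^{-r}$.

*3) So does $\mathbb E[t|y]$.* Here we must account for the dependence of $\omega$ on $h$. Let $\pi$ be the log-concave Lebesgue density of $t$ given $y$. Up to a function of $y$,
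$$\log h=\log\pi(t)+|t|^2/2+\log U .$$
Integrating $\pi((\theta+\theta')/2)\ge\sqrt{\pi(\theta)\pi(\theta')}$ over $\theta$ shows that $\mathbb E[\sqrt{\sup\pi/\pi(t)}\mid y]\le2^n$. Thus, except with probability $3e^{-r}$,
$$0\le\log\frac{\sup\pi}{\pi(t)}\le2n+2r,\qquad\frac{|t|^2}2\le n+2r,\qquad-\log U\le r.$$
On this event, $\log h$ lies in an interval $J(y)$ of length $3n+5r$.

Given $(t,y)$, the density of $\log h$ is at most 1. Applying (G2) for each fixed $h$ therefore gives
$$\Pr\{\langle\omega,t-\mathbb E[t|y]\rangle>2\sqrt r,\ \log h\in J(y)\}\le(3n+5r)e^{-2r}\le Cne^{-r}.$$
Outside these exceptional events, $|\mathbb E[t|y]|\ge\rho(b)/\sqrt2-C\sqrt r$. Finally, (G2) gives $\langle\beta,t\rangle/|\beta|\ge|\mathbb E[t|y]|-2-\sqrt{2r}$ with probability at least $1-e^{-r}$. ∎

**Lemma 4 (Tube constraint).** *Let $V$ be as in (4), $b>0$ and $r\ge D$. Condition on $(t,\bar y)$, and suppose that $\rho(b)^2\ge Cr$. Then, with probability at least $1-4e^{-r}$, no $w\in V$ satisfies $t+bAw\in K$.*

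*Proof:* Conditionally, $A$ acts on $V$ as a standard Gaussian matrix. Let $L_R$ be the intersection of the closure of $(K-t)/b$ with the ball of radius $R$, and let $f$ be its support function. Then $\operatorname{dist}(v,L_R)=\max_{|\xi|\le1}[\langle\xi,v\rangle-f(\xi)]$. Apply (G3) and let $R\to\infty$. The probability that some $w\in V$ has $t+bAw\in K$ is at most
$$2\Pr\Big\{\operatorname{dist}\big(g,(K-t)/b\big)\le1+\max_{w\in V}|\langle g',w\rangle|\Big\}.$$
By (G1) and (G4), except with probability $2e^{-r}$, the distance is at least $\rho(b)-1-\sqrt{2r}$ and the maximum is $O(\sqrt r)$. For $C$ large, these bounds exclude the displayed event. ∎

**Lemma 5 (Size of $N$).** *For an exponential family, $N\le1+2\big(\mathbb E\langle g,\nabla\psi(4g)\rangle\big)^{1/2}$.*

*Proof:* Fix $g$, and put $f_\lambda=p(\cdot|\lambda g)$ and $\phi(\lambda)=\psi(\lambda g)$. We have $\sup_\lambda f_\lambda\le f_0+\int_0^4|\partial_\lambda f_\lambda|\,d\lambda$ and $\int|\partial_\lambda f_\lambda|\,d\nu\le\sqrt{\phi''(\lambda)}$. By Cauchy–Schwarz,
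$$\int\sup_\lambda f_\lambda\,d\nu\le1+2\sqrt{\phi'(4)-\phi'(0)}.$$
Average over $g$, using Jensen's inequality and $\mathbb E\phi'(0)=0$. ∎

We now evaluate $I_a$ in three models. By the *optimal error* we mean the order of $a\le1$ at which Theorems 1 and 2 meet, for a fixed small $\eta$ and $D\ge C_\eta\log(N+n)$.

**Lemma 6.1 (Correlated Gaussian noise / Mahalanobis distance).** *Let $y\sim N(t,\Lambda^{-1})$, where $\Lambda$ has eigenvalues $\lambda_j$. Then $N\le1+4\sqrt{\operatorname{tr}\Lambda}$, and $I_a$ is distributed as $\sum_j\omega_jg_j^2$ with*
$$\tfrac13\min(1,a^2\lambda_j)\le\omega_j\le\min(1,a^2\lambda_j).$$

*Proof:* The first claim follows from Lemma 5. Given $X$, we observe $az/\sqrt{1+a^2}$ plus the noise. The conditional mean of $z$ is therefore a centered Gaussian vector with covariance eigenvalues $\omega_j=a^2\lambda_j/(1+a^2+a^2\lambda_j)$. ∎

So the threshold for accuracy $a$ is $\sum_j\min(1,a^2\lambda_j)\asymp D$. It involves the whole spectrum, where the bound in [18] involves the extreme eigenvalues.

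**Lemma 6.2 (Dependent Bernoulli noise).** *Let $p(y|\theta)\propto p_0(y)e^{B\langle y,\theta\rangle}$ on $\{\pm1\}^n$, with $B>0$. Suppose that changing one coordinate changes $\log p_0$ by at most $R$. Put $\kappa=n\min(a^2B^2,a^2B,a)$. Then*
$$N\le1+2\sqrt{Bn},\qquad\mathbb EI_a\le C_R\kappa,\qquad\Pr\{I_a<c_R\kappa\}\le e^{-c\kappa}.$$

*Proof:* The bound on $N$ follows from Lemma 5. Let $f(u)=1/(1+e^{-u})$. As a function of $t_i$, the likelihood is proportional to $f(2By_it_i+\omega)$, where $|\omega|\le R$ and $\omega$ does not depend on $t_i$.

Put $\tau=\min(1,\max(a,1/B))$, and suppose that $|X_i|\le\tau$. Given $X$, $y$ and the other coordinates of $z$, the variable $y_iz_i$ has density proportional to $f(\xi u+\xi_0)e^{-u^2/2}$. Here $aB\le\xi\le2aB$ and $|\xi_0|\le2\max(1,aB)+R$. Integration by parts shows that its mean is at least
$$\xi\,\mathbb Ef'(\xi g_1+\xi_0)\ge c_R\min(1,aB).$$
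With probability at least $1-e^{-cn\tau}$, there are at least $cn\tau$ such indices. Since $n\tau\min(1,aB)^2=\kappa$, the lower bound follows.

For the upper bound, note that $\Pr\{y_i\ne\operatorname{sign}t_i\mid t\}\le e^{R-2B|t_i|}$. Integration by parts and Jensen's inequality give
$$\mathbb EI_a\le a^2\,\mathbb E|\nabla\ell(t)|^2=a^2B^2\sum_i\mathbb E\operatorname{Var}(y_i|t)\le C_R\,na^2\min(B^2,B).$$
This settles the case $aB\le1$.

Now let $aB>1$. The squared norm of the mean of a law is at most twice its relative entropy with respect to $\gamma$. So $\mathbb EI_a$ is at most twice the conditional entropy of $y$ given $X$. Bounding that entropy by a cross-entropy gives
$$\mathbb EI_a\le2\sum_i\mathbb E\log(1+e^{-y_iX_i/a}).$$
The logarithm is at most $e^{|g_i|-|t_i|/a}$ when $y_i=\operatorname{sign}t_i$, and at most $1+|g_i|+|t_i|/a$ otherwise. Each expectation is therefore at most $C_R(a+B^{-1}+a^{-1}B^{-2})\le3C_Ra$. ∎

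For fixed $R$, the optimal error is thus of order $\sqrt{D/(n\min(B,B^2))}+D/n$, at every signal strength and without a weak-dependence condition.

**Lemma 6.3 (Order-only measurements).** *Let $y$ be the permutation that sorts $t$, with $n\ge2$. Then $N=1$ and $\mathbb E\rho(a)^2\le Cn^2a$ for all $a>0$. For $a\le1/n$,*
$$\Pr\{\rho(a)^2<cn^2a\}\le e^{-cn^2a}.$$

*Proof:* The model is scale invariant, and $K$ is the cone of vectors ordered like $t$. Put $X=t+ag$. The vector with entries $\theta_i=\max\{X_j:t_j\le t_i\}$ lies in the closure of $K$. Hence
$$\operatorname{dist}^2(X,K)\le\sum_{i\ne j}\big(a(g_j-g_i)-|t_i-t_j|\big)_+^2 .$$
Each term has mean at most $Ca^3$, which gives the upper bound.

For the lower bound, take $\lfloor1/a\rfloor$ disjoint intervals of length $a$ in $[0,1]$. Each contains at least two of the $t_i$ with probability at least $c(na)^2$. These events are negatively associated. By Chernoff's bound, with probability at least $1-e^{-cn^2a}$ there are at least $cn^2a$ disjoint pairs with $0\le t_i-t_j\le a$. Each pair contributes at least $a^2(g_j-g_i-1)_+^2/2$ to the squared distance. Averaging over $g$ completes the proof. ∎

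By Lemma 2, $I_a$ is then of order $n^2a$, with probability as close to 1 as desired, once $n^2a$ is large and $a\le1/n$. For $n\ge CD$, the optimal error is therefore of order $D/n^2$. In this model, (1) is a convex feasibility problem.

## IV. Summary

For Gaussian measurements and any log-concave noise model, stable sparse recovery to accuracy $a$ is governed by the comparison of $I_a$ with $s\log(em/s)$. Above this threshold, one posterior mean and logarithmically many $l_1$-constrained likelihood fits recover the signal. Below it, no estimator does. The constants do not depend on the model, and no independence, smoothness or curvature is assumed.

The results concern a fixed signal of known norm and a known noise model, and they are informative when $s\log(em/s)$ dominates $\log(N+n)$. For exactly sparse signals, the two thresholds differ by the factor $\log(em/s)$, as they already do for nearly noiseless linear measurements. The proofs use the rotation invariance of $A$, and we do not know which other matrices admit a comparable theorem.

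## References

[1] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3(3), 2014.

[2] A. Banerjee, S. Merugu, I. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6, 2005.

[3] Y. Baraud and J. Chen. Robust estimation of a regression function in exponential families. arXiv:2011.01657.

[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 116(12), 2019.

[5] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214, 2000.

[6] E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59(8), 2006.

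[7] J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120.

[8] C. Daskalakis, N. Dikkala, and I. Panageas. Regression from dependent observations. In *STOC*, 2019.

[9] K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. In *SODA*, 2010.

[10] S. Gupta, J. Lee, and E. Price. High-dimensional location estimation via norm concentration for subgamma vectors. arXiv:2302.02497.

[11] D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. In *COLT*, 2024.

[12] M. Lerasle and A. Roche. Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

[13] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

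[14] N. Matsumoto and A. Mazumdar. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

[15] S. Mukherjee, Z. Niu, S. Halder, B. Bhattacharya, and G. Michailidis. High dimensional logistic regression under network dependence. arXiv:2110.03200.

[16] S. Negahban, P. Ravikumar, M. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27(4), 2012.

[17] Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. on Information Theory*, 59(1), 2013.

[18] I. Rish and G. Grabarnik. Sparse signal recovery with exponential-family noise. IBM Research Report RC24836, 2009.

[19] Yu. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

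[20] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. In *COLT*, 2015.

[21] C. Zhang. Efficient active learning of sparse halfspaces. In *COLT*, 2018.
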